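# A SHORT PROOF THAT $\eta_{2,2}=1$ IS IMPOSSIBLE: A COUNTEREXAMPLE TO THE SINGLE-SHUFFLE INEQUALITY THAT CAN BE CHECKED BY HAND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Sra and Jadbabaie expected their single-shuffle inequality $\|W_{\rm ss}\|\le\|W_{\rm rs}\|$ to hold for every pair of positive semidefinite matrices. A preprint of Korea Superintelligence Labs disproved this for $K=2$ epochs in dimension $d=4$, with condition numbers at most $389765$. Its proof uses machine-checked integer certificates whose multipliers have up to 70 digits. We prove that result by hand, with a different pair and better constants: the condition numbers are at most $240000$, and $\|W_{\rm ss}\|>1.05\,\|W_{\rm rs}\|$. A reversal symmetry and a sign pattern reduce the proof to two matrix–vector products and two $2\times2$ determinants. If no bound on the conditioning is wanted, a triangular matrix with entries in $\{0,1,-2\}$ suffices. We also show that for two positive semidefinite matrices and $K=2$ the inequality holds when $d\le3$, so that $4$ is the least dimension in which it fails at $K=2$.

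## 1. Introduction

**1.1. Shuffling once and shuffling every epoch.** On a quadratic finite sum with $n$ components, the linear part of a stochastic gradient step is a symmetric matrix $A_i$. An epoch in the order $\sigma\in S_n$ corresponds to the product $P_\sigma=A_{\sigma(1)}\cdots A_{\sigma(n)}$. Over $K$ epochs, keeping one random order, redrawing the order in each epoch, and using the full gradient lead respectively to

$$W_{\rm ss}=\frac1{n!}\sum_\sigma P_\sigma^K,\qquad W_{\rm rs}=\Big(\frac1{n!}\sum_\sigma P_\sigma\Big)^K,\qquad W_{\rm gd}=\Big(\frac1n\sum_i A_i\Big)^{nK}.$$

Write $\|\cdot\|$ for the spectral norm and $\preceq$ for the Löwner order. Yun, Sra and Jadbabaie [1] proposed the following.

> **Conjecture 1.** For $n\ge2$ and $K\ge1$ there is $\eta_{n,K}\in(0,1]$ such that real symmetric matrices with $(1-\eta_{n,K})I\preceq A_i\preceq I$ satisfy $\|W_{\rm ss}\|\le\|W_{\rm rs}\|\le\|W_{\rm gd}\|$.

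The second inequality is a well-conditioned form of a conjecture of Recht and Ré [3]. Their unrestricted conjecture is true for $n=2$ and false in general [4, 5]. Peng [6] proved the well-conditioned form, and Liu [7] showed that the best constant in it has order $n^{-1/2}$. Peng also showed that no positive constant makes the first inequality true at $n=3$, $K=2$.

**1.2. The case $n=2$, and the earlier proof.** For two matrices, [1] proves the first inequality when $d=2$, and in every dimension when $K$ is a power of two and $\eta=1/(2K)$. Its authors expected $\eta_{2,K}=1$ to work in general.

This was disproved in [2], which is the work closest to ours and contains the only earlier proof we know. Theorem 3.1 there gives a positive definite pair with $\|W_{\rm ss}\|>\|W_{\rm rs}\|$ at $K=2$, $d=4$. Theorem 4.3 there gives a second pair satisfying $\frac1{389765}I\preceq A,B\preceq I$, for which the ratio of the two norms is $1.0489\ldots$. Both pairs came from numerical optimisation. The second is certified in Lean by a Rayleigh quotient with a 24-digit numerator and by eight integer $LDL^\top$ identities. Five of these identities concern non-diagonal matrices, and their multipliers have up to 70 digits.

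**1.3. Results.** Throughout, $n=2$ and $K=2$.

- **The refutation** (Theorem 3.1). There are explicit symmetric $4\times4$ matrices, both between $\frac1{240000}I$ and $I$, with $\|W_{\rm ss}\|>1.05\,\|W_{\rm rs}\|$. The first inequality of Conjecture 1 therefore fails for every $\eta\in[1-\frac1{240000},1]$. This contains the refutations in Theorems 3.1, 4.1 and 4.3 of [2], with a larger range of $\eta$ and a larger ratio.
- **A one-digit version** (Proposition 4.1). The failure of $\eta=1$ alone comes down to the inequality $21>20$ for one triangular matrix.
- **The least dimension** (Proposition 4.3). For positive semidefinite pairs with $d\le3$ one has $\|W_{\rm ss}\|\le\|W_{\rm rs}\|$. The case $d=3$ was left open in [2, Remark 5.2], where it is supported numerically.

Two structural choices remove the need for certificates. We make $AB$ exactly symmetric about its antidiagonal, which splits the norm bound into two $2\times2$ problems. We also give $B$ nonpositive off-diagonal entries, so that a single positive vector bounds its least eigenvalue.

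**1.4. What is not claimed.** The falsity of $\eta_{2,2}=1$ is the discovery of [2]. We replace the matrices of that paper and do not re-verify them.

The shape of our pair is also taken from [2]. After conjugation by $\operatorname{diag}(1,-1,-1,1)$, both pairs there consist of a diagonal matrix with roughly geometric entries and a matrix with our sign pattern. Their symmetrised products have the reversal symmetry approximately, and the second test vector becomes a multiple of ours. Our contribution is to impose this structure exactly and to base the proof on it. The two lemmas we use are classical, and we prove both.

We do not claim that $240000$ is optimal, and we prove nothing about $K\ge3$. The existence of some positive $\eta_{2,K}$ is not contradicted.

## 2. The objects

**2.1. The product and its symmetric part.** All matrices are real. Put $\operatorname{sym}X=\frac12(X+X^\top)$. If $A,B$ are symmetric and $N=AB$, then $BA=N^\top$, so at $K=2$

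$$\|W_{\rm ss}\|=\|\operatorname{sym}(N^2)\|,\qquad \|W_{\rm rs}\|=\|\operatorname{sym}N\|^2. \tag{1}$$

Multiplying $A$ or $B$ by $s>0$ multiplies both quantities by $s^2$.

Let $J$ be the $4\times4$ reversal matrix, so that $J(x_1,x_2,x_3,x_4)^\top=(x_4,x_3,x_2,x_1)^\top$. A matrix $N$ is *persymmetric* if $JNJ=N^\top$, that is, if it is symmetric about its antidiagonal. We fix

$$v=(2,1,-1,-2)^\top,\qquad\text{so that}\qquad Jv=-v,\quad v^\top v=10 .$$

**2.2. Two lemmas.** The first lemma handles both norms in (1). Its part (i) is the usual splitting of a centrosymmetric matrix [8].

**Lemma 2.1** (reversal). *Let $N$ be a persymmetric $4\times4$ matrix, and put $S=(s_{ij})=\operatorname{sym}N$ and $z=Nv$. Then*

(i) $\|S\|=\max(\|S_+\|,\|S_-\|)$, *where* $S_\pm=\begin{pmatrix}s_{11}\pm s_{14}&s_{12}\pm s_{13}\\ s_{12}\pm s_{13}&s_{22}\pm s_{23}\end{pmatrix}$;

(ii) $\|\operatorname{sym}(N^2)\|\ge\frac15\,|z_1z_4+z_2z_3|$.

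*Proof.* Since $JSJ=S$, the matrix $S$ preserves the two orthogonal planes $\{(x,y,\pm y,\pm x)^\top\}$. It acts on their coordinates $(x,y)$ by $S_\pm$, which gives (i). For (ii), we have $N^\top v=JNJv=-Jz$. Hence

$$v^\top\operatorname{sym}(N^2)\,v=(N^\top v)^\top(Nv)=-2(z_1z_4+z_2z_3),$$

and we divide by $v^\top v=10$. ∎

The second lemma is a case of Gershgorin's theorem with weights [9, §6.1].

**Lemma 2.2** (a positive test vector). *Let $B$ be symmetric with nonpositive off-diagonal entries. If $w$ has positive entries and $Bw\ge\lambda w$ entrywise, then $B\succeq\lambda I$.*

*Proof.* Let $Bx=\mu x$ with $x$ real and nonzero. Scale $x$ so that $|x_j|\le w_j$ for all $j$ and $x_i=w_i$ for some $i$. Then $B_{ij}x_j\ge B_{ij}w_j$ for every $j$, so $\mu w_i=(Bx)_i\ge(Bw)_i\ge\lambda w_i$. ∎

## 3. The counterexample

**3.1. The data.** Let

$$A=\operatorname{diag}\Big(1,\frac1{50},\frac1{50^2},\frac1{50^3}\Big),\qquad 
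B=\begin{pmatrix}7&-30&-20&0\\-30&500&-1500&-1000\\-20&-1500&25000&-75000\\0&-1000&-75000&875000\end{pmatrix}. \tag{2}$$

Thus $50^3A$ and $B$ are symmetric integer matrices. Dividing row $i$ of $B$ by $50^{i-1}$ gives

$$N=AB=\begin{pmatrix}7&-30&-20&0\\-0.6&10&-30&-20\\-0.008&-0.6&10&-30\\0&-0.008&-0.6&7\end{pmatrix}, \tag{3}$$

which is persymmetric. All decimals in this section are exact.

**Theorem 3.1.** *Let $A,B$ be as in (2), and put $B'=B/912000$. Then*

$$\tfrac1{240000}I\preceq A\preceq I,\qquad \tfrac1{240000}I\preceq B'\preceq I,$$

*and at $K=2$ the pair $(A,B')$ satisfies $\|W_{\rm ss}\|>1.05\,\|W_{\rm rs}\|$. Hence the first inequality of Conjecture 1 fails at $n=2$, $K=2$, $d=4$ for every step-size constant $\eta\in[1-\frac1{240000},\,1]$.*

*Proof.* (a) *Conditioning.* The bounds on $A$ hold because $50^3=125000$. For $w=(1000,100,10,1)^\top$ we have

$$Bw=(3800,\ 4000,\ 5000,\ 25000)^\top\ge3.8\,w,$$

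so $B\succeq3.8\,I$ by Lemma 2.2. In particular $B$ is positive definite, and therefore

$$\|B\|\le\operatorname{tr}B=900507<912000=3.8\cdot240000 .$$

This proves the bounds on $B'$.

(b) *Reshuffling.* The matrix $S=\operatorname{sym}N$ has $s_{11}=7$, $s_{22}=10$, $s_{12}=s_{23}=-15.3$, $s_{13}=-10.004$ and $s_{14}=0$. So

$$S_+=\begin{pmatrix}7&-25.304\\-25.304&-5.3\end{pmatrix},\qquad S_-=\begin{pmatrix}7&-5.296\\-5.296&25.3\end{pmatrix}.$$

Both blocks have positive trace, so the norm of each is its larger eigenvalue. The matrices $27I-S_\pm$ have positive diagonal entries. They also have positive determinants, because

$$20\cdot32.3=646>25.4^2,\qquad 20\cdot1.7=34>5.3^2 .$$

Lemma 2.1(i) now gives $\|\operatorname{sym}N\|^2<27^2=729$.

(c) *Single shuffling.* From (3),

$$Nv=(4,\ 78.8,\ 49.384,\ -13.408)^\top .$$

Lemma 2.1(ii) gives

$$\|\operatorname{sym}(N^2)\|\ge\tfrac15\,(78.8\cdot49.384-4\cdot13.408)>\tfrac15\,(3891-54)>767 .$$

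Since $767>1.05\cdot729=765.45$, the identities (1) show that $\|W_{\rm ss}\|>1.05\,\|W_{\rm rs}\|$ for $(A,B)$. Replacing $B$ by $B'$ scales both sides equally. ∎

**3.2. The bracket.** Following [2], let $\eta^*_{2,2}$ be the supremum of the constants $\eta\in(0,1]$ for which Conjecture 1 holds at $n=K=2$ in all dimensions.

**Corollary 3.2.** $\frac14\le\eta^*_{2,2}\le1-\frac1{240000}$.

*Proof.* The upper bound is Theorem 3.1. The lower bound is the one noted in [2], and it combines two known results. At $K=2$, Theorem 3 of [1] gives $\|W_{\rm ss}\|\le\|W_{\rm rs}\|$ whenever $\frac34I\preceq A,B\preceq I$. By [3], $\|\operatorname{sym}(AB)\|\le\|\frac12(A+B)\|^2$ for all positive semidefinite $A,B$, which gives $\|W_{\rm rs}\|\le\|W_{\rm gd}\|$. ∎

## 4. Why the counterexample exists, and why in dimension four

Theorem 3.1 does not depend on this section.

**4.1. A triangular witness.** Without a bound on the conditioning, one can work with $N$ alone. A matrix that is diagonalisable over $\mathbb R$ with positive eigenvalues is a product of two positive definite matrices. This classical fact is also used in [2, Remark 5.3]; see [10] for the general subject. For a triangular matrix the eigenvalues are visible on the diagonal.

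**Proposition 4.1.** *Let*

$$U=\begin{pmatrix}0&-2&-2&0\\0&1&-2&-2\\0&0&1&-2\\0&0&0&0\end{pmatrix}.$$

*For all sufficiently small $\delta>0$, the matrix $U+\delta\operatorname{diag}(1,2,3,4)$ is the product of a positive definite pair for which $\|W_{\rm ss}\|>\|W_{\rm rs}\|$ at $K=2$.*

*Proof.* The matrix $U$ is persymmetric, with

$$S_+=\begin{pmatrix}0&-2\\-2&0\end{pmatrix},\qquad S_-=\begin{pmatrix}0&0\\0&2\end{pmatrix},\qquad Uv=(0,7,3,0)^\top .$$

By Lemma 2.1, $\|\operatorname{sym}(U^2)\|\ge\frac{21}5>4=\|\operatorname{sym}U\|^2$. The strict inequality survives a small perturbation.

For small $\delta>0$ the perturbed matrix is triangular with distinct positive diagonal entries. It therefore equals

$$X\Lambda X^{-1}=(XX^\top)\,(X^{-\top}\Lambda X^{-1})$$

for some real invertible $X$ and positive diagonal $\Lambda$. Both factors on the right are positive definite, and (1) applies. ∎

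*Remark 4.2* (from $U$ to (3)). The matrix (3) keeps the signs and the symmetry of $U$ on and above the diagonal, apart from having positive corner entries $N_{11}=N_{44}$. Below the diagonal we put $N_{ji}=N_{ij}/50^{\,j-i}$ for $i<j$, which is exactly the condition for $A^{-1}N$ to be symmetric. The diagonal is then taken large enough for step (a) and small enough for step (b).

**4.2. Dimension three.** The next proof starts from the identity $\operatorname{sym}(N^2)=S^2+\Omega^2$ for the symmetric and skew parts of $N$. In [2, Remark 5.1] this identity is used to bound the largest eigenvalue. Taking its trace also controls the smallest.

**Proposition 4.3.** *For positive semidefinite $d\times d$ matrices $A,B$ and $K=2$,*

$$\|W_{\rm ss}\|\le\max\Big(1,\frac{d-1}2\Big)\,\|W_{\rm rs}\| .$$

*In particular, $\|W_{\rm ss}\|\le\|W_{\rm rs}\|$ when $d\le3$.*

*Proof.* Write $N=AB=S+\Omega$ with $S$ symmetric and $\Omega$ skew-symmetric. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $S$. Then

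$$W_{\rm ss}=S^2-\Omega^\top\Omega\preceq\sigma_1^2I .$$

Since $\operatorname{tr}W_{\rm ss}=\operatorname{tr}N^2=\operatorname{tr}\big((A^{1/2}BA^{1/2})^2\big)\ge0$, we have $\operatorname{tr}\Omega^\top\Omega\le\sum_i\sigma_i^2$. The matrix $\Omega$ is normal and its nonzero eigenvalues come in pairs $\pm\mathrm i\theta$, so $2\|\Omega\|^2\le\operatorname{tr}\Omega^\top\Omega$. Consequently

$$\lambda_{\min}(W_{\rm ss})\ge\sigma_d^2-\|\Omega\|^2\ge\sigma_d^2-\frac12\sum_{i=1}^d\sigma_i^2\ge-\frac{d-1}2\,\sigma_1^2 .$$

Finally, $\sigma_1^2=\|W_{\rm rs}\|$. ∎

## 5. Verification

The arithmetic in Theorem 3.1 consists of the row scaling (3), the products $Bw$ and $Nv$, the trace of $B$, the two blocks $S_\pm$ with their determinants, and the final comparison. All of it is displayed in Section 3 and can be redone on paper. No $4\times4$ matrix is squared or factorised there. Nothing in this paper has been formalised in a proof assistant. The only results quoted without proof in an argument are the two that give the lower bound in Corollary 3.2.

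## References

[1] C. Yun, S. Sra and A. Jadbabaie, *Can single-shuffle SGD be better than reshuffling SGD and GD?*, arXiv:2103.07079v1; open-problem version in Proc. COLT 2021, PMLR **134**, 4653–4658. Theorem numbers are those of the preprint, as reported in [2].

[2] Korea Superintelligence Labs, *The constant $\eta_{2,K}=1$ is impossible: an exact counterexample to the single-shuffle inequality at $n=2$, $K=2$, $d=4$*, preprint, revised version, 2026.

[3] B. Recht and C. Ré, *Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences*, Proc. COLT 2012, PMLR **23**, 11.1–11.24.

[4] Z. Lai and L.-H. Lim, *Recht–Ré noncommutative arithmetic-geometric mean conjecture is false*, Proc. ICML 2020, PMLR **119**, 5608–5617.

[5] C. De Sa, *Random reshuffling is not always better*, Advances in Neural Information Processing Systems **33** (2020), 5957–5967.

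[6] B. Peng, *A resolution of the SS–RS–GD inequalities*, arXiv:2607.22620, 2026.

[7] X. Liu, *Why and when does random reshuffling beat SGD?*, arXiv:2612.12053, 2026.

[8] A. Cantoni and P. Butler, *Eigenvalues and eigenvectors of symmetric centrosymmetric matrices*, Linear Algebra Appl. **13** (1976), 275–288. Cited for attribution only.

[9] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013. Cited for attribution only.

[10] C. S. Ballantine, *Products of positive definite matrices. II*, Pacific J. Math. **24** (1968), no. 1. Cited for background only.
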